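# The Worst-Case Error of the Bethe Approximation for Counting Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wrong the Bethe approximation to the number $Z$ of independent sets can be when nothing is assumed about the girth of the graph. Let $Z_B$ be the largest value that the approximation takes at a fixed point of Belief Propagation (BP). We determine the worst-case order of the ratio between $\ln Z$ and $\ln Z_B$, in both directions, over graphs of max-degree at most $d$.

The main result is that the largest possible value of $\ln Z/\ln Z_B$ is $\Theta(\ln\ln d)$. Every graph satisfies $\ln Z\le(2\ln\ln d+O(1))\ln Z_B$. For all large $d$, there is a triangle-free graph on which every BP fixed point underestimates $\ln Z$ by a factor of at least $\frac1{60}\ln\ln d$.

In the other direction, the largest possible value of $\ln Z_B/\ln Z$ is $(\frac12+o(1))\ln d$, while on triangle-free graphs it is at most $2$. As a consequence, passing from a triangle-free graph to a covering graph can reduce $\ln Z$ per vertex by a factor of order $\ln\ln d$, and by no more.

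# 1 Introduction

The Bethe approximation estimates the number $Z$ of independent sets of a graph from a fixed point of BP [21]. It is exact on forests, and its error is usually studied on graphs that resemble forests. Chandrasekaran, Chertkov, Gamarnik, Shah and Shin [4] bounded this error using the loop series. Their bound applies to graphs with $n$ vertices, max-degree $d$ and girth above $8d\log_2n$.

The approximation is defined on every graph, and the algorithm of [4] finds an approximate BP fixed point on every graph. It is therefore natural to ask what remains true when the girth condition is dropped. Disjoint copies of a fixed cycle make the multiplicative error in $Z$ exponentially large, so the quantities to compare are the logarithms. Does some BP fixed point always account for a constant fraction of $\ln Z$? On triangle-free graphs, does the best fixed point give $\ln Z$ up to a constant factor?

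We show that both answers are negative, and that the loss in the worst case is exactly of order $\ln\ln d$.

## 1.1 Prior Work

One line of work proves that the Bethe approximation is asymptotically correct under tree-likeness assumptions. Besides [4], it includes the work of Bandyopadhyay and Gamarnik [2] and recent results of Jenssen, Perkins, Potukuchi and Simkin [10] for hypergraphs. Without a girth assumption, Ruozzi [18] proved that $Z\ge Z_B$ on bipartite graphs. For the permanent, the worst-case error was determined by Anari and Rezaei [1], and its dependence on the girth by Dong and Jain [7].

A second line of work gives lower bounds on $Z$ for sparse graphs. Triangle-free graphs satisfy $\ln Z\ge(\frac12+o(1))n\ln^2d/d$. This is due to Davies, Jenssen, Perkins and Roberts [6] when $d$ is the max-degree, and to Buys, van den Heuvel and Kang [3] when it is the average degree. The latter proof extends an induction of Shearer [19]. Martinsson and Steiner [13] use a vertex-weighted form of that induction. Davies [5] bounds the independence polynomial of locally sparse graphs by induction, using an entropy-type function of vertex weights. Section 5 follows this approach, and we claim no novelty for its triangle-free case.

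Upper bounds on $Z$ are commonly obtained by revealing part of an independent set, as in the method of Kleitman and Winston [11]. The entropic form of this idea is the pinning lemma of Montanari [15] and of Raghavendra and Tan [17]. Jain, Koehler and Risteski [9] and Kozma and Samotij [12] use conditioning of this kind to justify mean-field approximations. We use it too, but we need a relative error bound, since $\ln Z$ may be much smaller than $n$. The elementary relative bound is $\ln Z/\ln Z_B=O(\ln d)$. It follows from $Z\le(en/\alpha)^\alpha$ and $Z_B\ge2^\alpha$, where $\alpha$ is the independence number. We are not aware of a better earlier bound, or of an earlier example in which this ratio is unbounded.

## 1.2 Our Results

The table gives the worst cases over graphs of max-degree at most $d$, as $d\to\infty$.

| | All graphs | Triangle-free graphs |
|---|---|---|
| $\sup\ \ln Z/\ln Z_B$ | $\Theta(\ln\ln d)$ | $\Theta(\ln\ln d)$ |
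| $\sup\ \ln Z_B/\ln Z$ | $(\frac12+o(1))\ln d$ | between $1$ and $2$ |

The first row is the main result. For the upper bound (Theorem 2), we reveal a fraction $t$ of the coordinates of a random independent set. We then shrink the conditional marginals by a factor of about $t$ and insert them into the Bethe entropy. This shows that entropy is revealed at rate at most $2\ln Z_B/t$. Thus each doubling of $t$ reveals $O(\ln Z_B)$ entropy, and only $O(\ln\ln d)$ doublings matter.

For the lower bound (Theorem 4), we build a graph that stores a comparable amount of entropy on each of $\Theta(\ln\ln d)$ scales. We prove that a single vector of marginals collects only a bounded number of scales' worth of it. The construction can also avoid odd cycles of nearly logarithmic length.

Two restrictions should be kept in mind. First, Theorem 2 concerns the best fixed point, and we do not claim that this point can be found efficiently. Theorems 4 and 10 apply to every fixed point. Second, our examples contain many $4$-cycles. We do not know whether $\ln Z/\ln Z_B$ is bounded on graphs of girth at least five.

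## 1.3 Organization

Section 2 fixes the notation. Section 3 proves the $\ln\ln d$ upper bound, and Section 4 constructs graphs that attain its order. Section 5 bounds the error in the opposite direction. Section 6 derives the consequence for covering graphs.

# 2 Background

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices, max-degree at most $d$ and independence number $\alpha=\alpha(G)$. Write $\mathcal N(v)$ for the set of neighbors of $v$, and $Z=Z(G)$ for the number of independent sets, including the empty set. Entropy $H$ and mutual information $I$ use natural logarithms, and $0\ln0=0$.

## 2.1 Bethe Approximation

Let $h(y)=-y\ln y-(1-y)\ln(1-y)$. Two binary variables that have means $y,z$ and are never both $1$ have mutual information

$$
\begin{aligned}
J(y,z)&=(1-y-z)\ln(1-y-z)-(1-y)\ln(1-y)-(1-z)\ln(1-z)\\
&=\sum_{k\ge2}\frac{(y+z)^k-y^k-z^k}{k(k-1)}.
\end{aligned}\tag{1}
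$$

On the polytope $D=\{\mathbf x\in[0,1]^V: x_u+x_v\le1\text{ for all }uv\in E\}$, the *Bethe entropy* is

$$H_B(\mathbf x)=\sum_{v\in V}h(x_v)-\sum_{uv\in E}J(x_u,x_v).$$

This is the negative of the Bethe free energy. Its stationary points in the interior of $D$ are the vertex marginals of the BP fixed points [4, 21]. The estimate of $\ln Z$ given by a fixed point is the value of $H_B$ there.

**Definition 1.** (*Bethe Approximation*) $\ln Z_B=\ln Z_B(G)=\max_{\mathbf x\in D}H_B(\mathbf x)$.

The following standard fact is proved in Appendix A.

**Lemma 1.** *Every maximizer of $H_B$ lies in the interior of $D$. Hence $Z_B$ is the largest estimate given by a BP fixed point.*

Putting $x_v=\frac12$ on a maximum independent set and $x_v=0$ elsewhere gives

$$\ln Z_B\ge\alpha\ln2.\tag{2}$$

## 2.2 Two Elementary Bounds

The function $h$ is concave with $h(0)=0$, and the series (1) has nonnegative coefficients. Hence, for $s\in[0,1]$,

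$$h(sy)\ge s\,h(y),\qquad J(sy,sz)\le s^2J(y,z).\tag{3}$$

We also have $h(y)\le y\ln(e/y)$ and $J(y,z)\ge yz$. Therefore

$$H_B(\mathbf x)\le\Psi(\mathbf x):=\sum_{v\in V}x_v\ln\frac e{x_v}-\sum_{uv\in E}x_ux_v.\tag{4}$$

# 3 Underestimation by $Z_B$: Arbitrary Graphs

**Theorem 2.** *For every graph,*

$$\ln Z\le\Big(3+2\ln\ln\frac{en}{\alpha}\Big)\ln Z_B\le\Big(3+2\ln\big(1+\ln(d+1)\big)\Big)\ln Z_B.$$

The second inequality follows from $\alpha\ge n/(d+1)$. By Turán's theorem it also holds when $d$ is the average degree.

The choice of fixed point matters here. On $K_{d,d}$, inequality (4) shows that a constant vector has $H_B\le2+\ln^2d$. This applies to the symmetric fixed point, whereas $\ln Z\ge d\ln2$.

## 3.1 Proof of Theorem 2

Let $X\in\{0,1\}^V$ be the indicator vector of a uniformly random independent set. Independently of $X$, let $T\subseteq V$ contain each vertex independently with probability $t$. Define the polynomial

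$$f(t)=\sum_{U\subseteq V}t^{|U|}(1-t)^{n-|U|}H(X_U),$$

so that $f(0)=0$ and $f(1)=\ln Z$. Put $A=f'$. Differentiating gives

$$A(t)=\sum_v\mathbb E_T\,H(X_v\mid X_{T\setminus\{v\}}),\qquad A'(t)=-\sum_{u\ne v}\mathbb E_T\,I(X_u;X_v\mid X_{T\setminus\{u,v\}}),\tag{5}$$

where the last sum is over ordered pairs. In particular, $A$ is nonincreasing. The following lemma is proved in Section 3.2.

**Lemma 3.** *For $0\le t\le\frac12$, we have $tA(t)+\frac12t^2A'(t)\le\ln Z_B$.*

The lemma says that $(t^2A)'\le2\ln Z_B$. Integrating from $0$ gives

$$A(t)\le\frac{2\ln Z_B}{t}\qquad\text{for }0<t\le\tfrac12.\tag{6}$$

For small $t$ we use $A(t)\le A(0)$ instead. Let $\Lambda=\ln(en/\alpha)\ge1$ and $a=\sum_v\mathbb EX_v\le\alpha$. By concavity of $h$, monotonicity of $a\ln(en/a)$ on $(0,n]$, and (2),

$$A(0)=\sum_vh(\mathbb EX_v)\le a\ln\frac{en}a\le\alpha\Lambda\le\frac{\Lambda}{\ln2}\ln Z_B.$$

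Now split the integral of $A$ at $1/(2\Lambda)$ and at $1/2$:

$$\ln Z\le\frac{A(0)}{2\Lambda}+\int_{1/(2\Lambda)}^{1/2}\frac{2\ln Z_B}{t}\,dt+\frac{A(1/2)}2\le\Big(\frac1{2\ln2}+2\ln\Lambda+2\Big)\ln Z_B.$$

Since $2\ln2>1$, this proves Theorem 2. $\square$

## 3.2 Proof of Lemma 3

Given $T$ and $X_T$, set $p_v=\Pr(X_v=1\mid X_T)$ for $v\notin T$, and $p_v=0$ for $v\in T$. Then $\mathbf p\in D$. The event $v\notin T$ has probability $1-t$ and is independent of $T\setminus\{v\}$. Hence

$$\mathbb E\sum_vh(p_v)=(1-t)A(t).$$

Let $uv\in E$. If $u$ or $v$ lies in $T$, then $J(p_u,p_v)=0$. Otherwise $J(p_u,p_v)$ is the mutual information of $X_u$ and $X_v$ given the observed value of $X_T$, because they are never both $1$. By (5) and the nonnegativity of mutual information,

$$\mathbb E\sum_{uv\in E}J(p_u,p_v)=(1-t)^2\sum_{uv\in E}\mathbb E_T\,I(X_u;X_v\mid X_{T\setminus\{u,v\}})\le-\frac{(1-t)^2}2A'(t).$$

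Take $s=t/(1-t)\le1$. Since $s\mathbf p\in D$, the bounds (3) give

$$\ln Z_B\ge\mathbb E\,H_B(s\mathbf p)\ge s(1-t)A(t)+\frac{s^2(1-t)^2}2A'(t)=tA(t)+\frac{t^2}2A'(t).\qquad\square$$

# 4 Underestimation by $Z_B$: A Matching Construction

On bipartite graphs, (2) gives $\ln Z\le n\ln2\le2\ln Z_B$. In contrast, the order of growth in Theorem 2 is attained by graphs that are locally bipartite.

**Theorem 4.** *There is an absolute constant $L_0$ with the following property. For all integers $L\ge L_0$ and $g\ge3$, there is a graph with at most $\exp(ge^L/3)$ vertices and no odd cycle of length at most $g$ such that*

$$\ln Z\ge\frac L{50}\ln Z_B.$$

Take $g=3$ and $L=\lfloor\ln\ln d\rfloor$. For all large $d$, this gives a triangle-free graph with at most $d$ vertices, and hence max-degree at most $d$, such that

$$\ln Z\ge\frac{\ln\ln d}{60}\,\ln Z_B.\tag{7}$$

Alternatively, fix $\varepsilon\in(0,1)$ and take $L=\lfloor\varepsilon\ln\ln n\rfloor$ with $n$ large. This gives a ratio of at least $\frac\varepsilon{60}\ln\ln n$ on a graph with at most $n$ vertices and no odd cycle of length at most $(\ln n)^{1-\varepsilon}$.

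## 4.1 Graph Description

We use a conflict graph of partial assignments, in the sense of Feige, Goldwasser, Lovász, Safra and Szegedy [8]. It is a random union of complete bipartite graphs, a device also familiar from Ramsey constructions such as [14]. Here the complete bipartite graphs come in $L$ different scales. Set

$$R=L^3,\qquad\rho=R(2^{L+1}-2),\qquad M=\lceil e^{g\rho}\rceil,\qquad N=\lceil e^{\rho-R}\rceil,$$

$$b=RM,\qquad n_0=MN,\qquad m=n_0e^{-\rho}.$$

There are $b$ *switches* on each of the levels $j=1,\dots,L$. For a switch $c$ on level $j$, put $q_c=2^j/M$. Thus $\sum_cq_c=\rho$.

**Definition 2.** (*Switch Graph*) The random graph $G_0$ has $n_0$ vertices. Independently for each vertex $v$ and switch $c$, the vertex demands the sign $+$ of $c$ with probability $q_c$, demands $-$ with probability $q_c$, and otherwise makes no demand. Two vertices are adjacent if they make opposite demands of some switch. The *incidence graph* is the bipartite graph joining each vertex to the switches of which it makes a demand.

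Throughout this section $L$ exceeds a sufficiently large absolute constant. Using $\sum_cq_c^2\le2^L\rho/M$, we then have, for every $g\ge3$,

$$q_c\le\tfrac12,\qquad\sum_cq_c^2\le1,\qquad4n_0\sum_cq_c^2\le e^\rho,\tag{8}$$

$$m\le2Me^{-R},\qquad\ln n_0\le(g+1)\rho\le\min\{b,\ ge^L/3\}.\tag{9}$$

Informally, every switch contributes a constant to $\ln Z$, for a total of order $bL$. In the Bethe entropy of a vector of total mass $s$, a switch contributes a constant only if $sq_c$ is of order one. For any given $s$, this happens on a bounded number of levels.

## 4.2 Proof of Theorem 4

We need three lemmas, proved in Sections 4.3–4.5.

**Lemma 5.** $\mathbb E\ln Z(G_0)\ge0.49\,bL-2b$.

**Lemma 6.** *Let $Y$ be the number of cycles of length at most $2g$ in the incidence graph. Then $\mathbb EY\le b$. Deleting one vertex of $G_0$ from each such cycle leaves an induced subgraph with no odd cycle of length at most $g$, in which any two vertices share at most one switch.*

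**Lemma 7.** *With probability at least $1-1/n_0$, every induced subgraph $G$ of $G_0$ in which any two vertices share at most one switch satisfies $\ln Z_B(G)\le22b$.*

Let $\mathcal E$ be the event in Lemma 7. Since $\ln Z(G_0)\le n_0$,

$$\mathbb E\big[(\ln Z(G_0)-Y)\mathbf 1_{\mathcal E}\big]\ge(0.49\,bL-2b)-1-b\ge0.44\,bL.$$

Hence some outcome in $\mathcal E$ has $\ln Z(G_0)-Y\ge0.44\,bL$. Fix this outcome, and let $G$ be the subgraph given by Lemma 6. Deleting a vertex divides $Z$ by at most $2$, so

$$\ln Z(G)\ge0.44\,bL=\frac L{50}\cdot22b\ge\frac L{50}\ln Z_B(G).$$

The bound on the number of vertices follows from (9). $\square$

## 4.3 Proof of Lemma 5

Split the vertices into fixed blocks $V_1,\dots,V_M$ of size $N$. We build an independent set in $M$ steps, starting from the empty set. At step $t$, let $K_t$ be the number of vertices of $V_t$ with no neighbor among the vertices chosen so far. Choose uniformly among $K_t+1$ options: add one of these vertices, or add nothing.

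For a given graph, different sequences of choices produce different independent sets. The entropy of the output is at most $\ln Z(G_0)$. Applying the chain rule and averaging over the graph gives

$$\mathbb E\ln Z(G_0)\ge\sum_{t=1}^M\mathbb E\ln(1+K_t).\tag{10}$$

Condition on the demands in the first $t-1$ blocks and on the first $t-1$ choices. Call a switch *fixed* if a chosen vertex makes a demand of it, and *free* otherwise. The demands in $V_t$ are independent of this history. Thus $K_t$ is binomial with parameters $N$ and

$$\pi_t=\prod_{c\text{ fixed}}(1-q_c).$$

Such a variable satisfies

$$\mathbb E\frac1{1+K_t}=\frac{1-(1-\pi_t)^{N+1}}{(N+1)\pi_t}\le\frac1{N\pi_t}.$$

By Jensen's inequality, the conditional expectation of $\ln(1+K_t)$ is therefore at least $\ln(N\pi_t)$. Using (8) and $\ln(1-q)\ge-q-q^2$ for $q\le\frac12$, we get

$$\ln(N\pi_t)\ge\rho-R-\sum_{c\text{ fixed}}q_c-1=-R-1+\sum_{c\text{ free}}q_c.\tag{11}$$

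The choice at step $t$ does not depend on the demands that vertices of $V_t$ make of free switches. Hence a free switch $c$ becomes fixed at this step with conditional probability at most $2q_c$. It is therefore free at the start of step $t$ with probability at least $(1-2q_c)^{t-1}$. Since $Mq_c\ge2$,

$$\sum_{t=1}^Mq_c(1-2q_c)^{t-1}=\frac{1-(1-2q_c)^M}2\ge\frac{1-e^{-4}}2\ge0.49.$$

There are $bL$ switches, and $M(R+1)\le2b$. The lemma now follows from (10) and (11). $\square$

## 4.4 Proof of Lemma 6

A cycle of length $2k$ in the incidence graph uses $k$ vertices and $k$ switches, and each switch lies on two of its edges. By (8), the expected number of such cycles is at most

$$n_0^k\Big(\sum_c(2q_c)^2\Big)^k\le e^{k\rho}.$$

Summing over $2\le k\le g$ gives $\mathbb EY\le2e^{g\rho}\le b$.

After the deletions the incidence graph has no $4$-cycle, so two vertices share at most one switch. Now consider a cycle $v_1,\dots,v_k$ of the remaining graph, with $k\le g$. These vertices, together with all the switches, induce a forest in the incidence graph. We can therefore assign signs $\epsilon_v,\epsilon_c$ to the nodes of this forest so that, on each of its edges, $\epsilon_v\epsilon_c$ is the sign that $v$ demands of $c$. Consecutive vertices of the cycle make opposite demands of some switch, so they receive opposite signs. Hence $k$ is even. $\square$

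## 4.5 Proof of Lemma 7

We bound $\Psi$, treating coordinates above and below $\eta=4^{-L}$ separately. Large coordinates are controlled by the independence number.

**Proposition 8.** *With probability at least $1-(2/e)^{bL}$, we have $\alpha(G_0)\le LM$.*

*Proof.* The demands of an independent set are all met by one of the $2^{bL}$ assignments of signs to the switches. A fixed assignment meets the demands of a given vertex with probability $\prod_c(1-q_c)\le e^{-\rho}$, independently over the vertices. By (9), the probability that it does so for at least $LM$ vertices is at most

$$\binom{n_0}{LM}e^{-\rho LM}\le\Big(\frac{em}{LM}\Big)^{LM}\le e^{-RLM}=e^{-bL}.$$

A union bound over the assignments completes the proof. $\square$

For small coordinates, we replace the quadratic term of $\Psi$ by a linear one taken from a finite list.

**Definition 3.** (*Price System*) A price system consists of an integer $s\in[1,n_0]$ and, for each switch $c$, a pair

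$$(\theta_c^+,\theta_c^-)\in\{(0,\theta_c),\ (\theta_c,0),\ (\theta_c,\theta_c)\},\qquad\text{where }\theta_c=\sqrt{sq_c/2}.$$

Demanding the sign $\pm$ of $c$ has price $\theta_c^\pm$, and $\Theta_v$ denotes the total price of the demands of $v$. We also put

$$\gamma_c=e^{-\theta_c^+}+e^{-\theta_c^-}-1,\qquad\mu=\ln\frac s{n_0}+\sum_cq_c(1-\gamma_c).$$

There are $n_03^{bL}$ price systems, and this list does not depend on the random demands. Since $|\gamma_c|\le1$, we have $-\ln n_0\le\mu\le2\rho$. In particular $|\mu|\le b$ by (9). Define

$$\phi(u)=\max_{0\le z\le\eta}\Big(z\ln\frac ez+uz\Big).$$

**Proposition 9.** *With probability at least $1-(2/e)^{bL}$, every price system satisfies*

$$\sum_{v\in V(G_0)}\phi(\mu-\Theta_v)\le2s+2b.$$

*Proof.* Fix a price system. The variables $\xi_v=\phi(\mu-\Theta_v)$ are independent. Since $\mu-\Theta_v\le2\rho\le L^32^{L+2}$ and $\eta=4^{-L}$,

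$$0\le\xi_v\le\eta\Big(\ln\frac e\eta+2\rho\Big)\le\frac1L.$$

Dropping the constraint $z\le\eta$ shows that $\phi(u)\le e^u$. Therefore

$$\mathbb E\xi_v\le e^\mu\,\mathbb Ee^{-\Theta_v}=e^\mu\prod_c\big(1-q_c(1-\gamma_c)\big)\le\frac s{n_0}.$$

Because $e^y\le1+2y$ on $[0,1]$, it follows that $\mathbb E\exp(L\sum_v\xi_v)\le e^{2Ls}$. By Markov's inequality, the claimed bound fails for this price system with probability at most $e^{-2bL}$. Finally, $n_03^{bL}e^{-2bL}\le(2/e)^{bL}$, since $\ln n_0\le b$. $\square$

The conclusions of both propositions hold with probability at least $1-2(2/e)^{bL}\ge1-1/n_0$. Assume that they do. Let $G$ be as in Lemma 7 and let $\mathbf x\in[0,1]^{V(G)}$. Write $\mathbf x=\mathbf y+\mathbf z$, where $\mathbf y$ keeps the coordinates larger than $\eta$ and $\mathbf z$ keeps the others. Discarding the edges between the two supports gives

$$\Psi(\mathbf x)\le\Psi(\mathbf y)+\Psi(\mathbf z).\tag{12}$$

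*Large coordinates.* Let $W=\sum_vy_v$. The Motzkin–Straus theorem [16] states that nonnegative weights of total $W$ satisfy

$$\sum_vy_v^2+2\sum_{uv\in E(G)}y_uy_v\ge\frac{W^2}{\alpha(G)}.$$

We have $\sum_vy_v^2\le W$, $\alpha(G)\le LM$ and $\ln(e/\eta)+\frac12\le2L$. Hence

$$\Psi(\mathbf y)\le2LW-\frac{W^2}{2LM}\le2L^3M=2b.\tag{13}$$

*Small coordinates.* Let $S=\sum_vz_v$, and let $P_c^\pm$ be the sum of $z_v$ over the vertices that demand $\pm$ of $c$. Each edge of $G$ comes from exactly one switch, so

$$\sum_{uv\in E(G)}z_uz_v=\sum_cP_c^+P_c^-.$$

Choose a price system as follows. Take $s=\max\{1,\lceil S\rceil\}$, which determines the numbers $\theta_c$.

- If $\max\{P_c^+,P_c^-\}\ge\theta_c$, give price $0$ to a sign attaining the maximum, and price $\theta_c$ to the other sign.
- Otherwise, give price $\theta_c$ to both signs.

Put $Q_c=\theta_c^+P_c^++\theta_c^-P_c^--P_c^+P_c^-$. In the first case $Q_c\le0$ and $\gamma_c=e^{-\theta_c}$. In the second case $Q_c\le2\theta_c^2$ and $\gamma_c=2e^{-\theta_c}-1$. In both cases,

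$$Q_c+2\theta_c^2\gamma_c\le4\theta_c^2e^{-\theta_c}.\tag{14}$$

The definitions give the identities

$$\Psi(\mathbf z)=\sum_v\Big(z_v\ln\frac e{z_v}+(\mu-\Theta_v)z_v\Big)-\mu S+\sum_cQ_c,$$

$$-\mu s=s\ln\frac ms+\sum_c2\theta_c^2\gamma_c.$$

The sum over $v$ is at most $2s+2b$, by Proposition 9 and because $\phi\ge0$. Also $|\mu S-\mu s|\le|\mu|\le b$. Together with (14), this gives

$$\Psi(\mathbf z)\le3b+s\ln\frac{e^2m}s+4\sum_c\theta_c^2e^{-\theta_c}.\tag{15}$$

The middle term is at most $em\le b$. For the last term, note that

$$\theta^2e^{-\theta}\le4\int_{\theta/\sqrt2}^{\theta}ue^{-u}\,du.$$

The value of $\theta_c$ grows by a factor $\sqrt2$ from one level to the next, so the intervals of integration for different levels do not overlap. Each level has $b$ switches, and therefore

$$\sum_c\theta_c^2e^{-\theta_c}\le4b\int_0^\infty ue^{-u}\,du=4b.$$

Thus (15) gives $\Psi(\mathbf z)\le20b$. With (4), (12) and (13), we conclude that $\ln Z_B(G)\le22b$. $\square$

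# 5 Overestimation by $Z_B$

In the opposite direction, the error is large only in the presence of triangles.

**Theorem 10.** *Every graph of max-degree at most $d$ satisfies*

$$\ln Z_B\le\Big(2+\tfrac12\ln(d+1)\Big)\ln Z,$$

*and $K_{d+1}$ has $\ln Z_B/\ln Z=(\frac12+o(1))\ln d$. Every triangle-free graph satisfies $\ln Z_B\le2\ln Z$.*

*Proof.* We use a weighted Shearer-type induction (cf. [3, 5, 13, 19]). Let $\beta=\frac12$ in the triangle-free case, and $\beta=1/(2+\frac12\ln(d+1))$ in general. Let $\Phi(G)$ be the maximum of $\Psi$ over $[0,\infty)^V$. By (4), it suffices to prove $Z(G)\ge e^{\beta\Phi(G)}$. We use induction on the number of vertices, with $\beta$ fixed. For the graph with no vertices, both sides equal $1$.

The maximum of $\Psi$ is attained, and a maximizer $\mathbf x$ has positive coordinates because $x\ln(e/x)$ has infinite slope at $0$. Stationarity gives

$$\ln\frac1{x_u}=\sum_{w\in\mathcal N(u)}x_w\qquad\text{for all }u\in V.$$

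Consequently, setting the coordinates in a set $U$ to zero lowers $\Psi$ by exactly

$$\sum_{u\in U}x_u+\sum_{uw\in E,\ u,w\in U}x_ux_w.\tag{16}$$

Choose $v$ with $a=x_v$ largest. Put $y=\sum_{u\in\mathcal N(v)}x_u$, so that $a=e^{-y}$. Let $\tau$ be the sum of $x_ux_w$ over the edges inside $\mathcal N(v)$. Then $\tau\le y^2/2$, and $\tau=0$ in the triangle-free case. From $y\le da$ we obtain $e^y-1\le ye^y\le d$, that is, $y\le\ln(d+1)$. In both cases, therefore,

$$\beta(y+\tau)\le y.\tag{17}$$

Apply (16) with $U=\{v\}$ and with $U=\{v\}\cup\mathcal N(v)$. By induction,

$$Z(G)=Z(G-v)+Z(G-v-\mathcal N(v))\ge e^{\beta\Phi(G)}e^{-\beta a}\big(1+e^{-\beta(y+ay+\tau)}\big).$$

It remains to check that $e^{\beta a}-1\le e^{-\beta(y+ay+\tau)}$. Using $e^{\beta a}-1\le\beta ae^{\beta a}$, the bound $a(1+y)\le1$, and (17), we have

$$(e^{\beta a}-1)\,e^{\beta(y+ay+\tau)}\le\beta e^{\beta a(1+y)}\cdot ae^{\beta(y+\tau)}\le\beta e^\beta\le\tfrac12e^{1/2}<1.$$

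This completes the induction.

Finally, on $K_n$ we have $Z=n+1$. By (1), the constant vector $x_v=(\ln n)/n$ has $H_B=(\frac12+o(1))\ln^2n$. Hence the upper bound is asymptotically attained. $\square$

# 6 Independent Sets in Covering Graphs

The results above have a consequence that does not mention the Bethe approximation. A *$k$-lift* of $G$ replaces each vertex by $k$ copies, and each edge by a perfect matching between the two sets of copies.

**Corollary 11.** *Let $G$ be triangle-free with max-degree at most $d$. Every $k$-lift $\widetilde G$ of $G$ satisfies*

$$\frac1k\ln Z(\widetilde G)\ge\frac{\ln Z(G)}{6+4\ln(1+\ln(d+1))}.$$

*For all large $d$, there is such a graph $G$ that has, for every sufficiently large $k$, a $k$-lift with*

$$\frac1k\ln Z(\widetilde G)\le\frac{120\ln Z(G)}{\ln\ln d}.$$

*Proof.* Copying a maximizer of $H_B$ from $G$ to $\widetilde G$ shows that $\ln Z_B(\widetilde G)\ge k\ln Z_B(G)$. The lift is triangle-free. The first claim follows from Theorem 10 applied to $\widetilde G$ and Theorem 2 applied to $G$.

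For the second claim, take a triangle-free $G$ satisfying (7), and choose the matchings independently and uniformly. We use the first-moment computation behind Vontobel's description of $Z_B$ by covers [20]. Classify the independent sets by the number $a_v$ of copies of each vertex $v$ that they contain. Stirling's formula gives

$$\mathbb EZ(\widetilde G)=\sum_{\mathbf a\in\mathbb Z^V\cap kD}\ \prod_v\binom k{a_v}\prod_{uv\in E}\frac{\binom{k-a_u}{a_v}}{\binom k{a_v}}=\sum_{\mathbf a}\exp\big(kH_B(\mathbf a/k)+O_G(\ln k)\big).$$

The sum has at most $(k+1)^n$ terms. Hence, for large $k$, some lift has $\ln Z(\widetilde G)\le2k\ln Z_B(G)$, and (7) completes the proof. $\square$

# A Proof of Lemma 1

Let $\mathbf x$ maximize the continuous function $H_B$ on the compact set $D$. By (1), $J$ is nondecreasing in each variable, while $h$ is strictly decreasing on $[\frac12,1]$. Hence $x_v\le\frac12$ for all $v$.

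Fix $v$ and hold the other coordinates at their optimal values. Then $x_v$ may range over $[0,\frac12]$, and on the interior of this interval

$$\frac{\partial H_B}{\partial x_v}=\ln\frac{1-x_v}{x_v}-\sum_{u\in\mathcal N(v)}\ln\frac{1-x_v}{1-x_u-x_v}.$$

This derivative tends to $+\infty$ as $x_v\downarrow0$, so the optimal $x_v$ is positive. If a neighbor $u$ has $x_u=\frac12$, the derivative tends to $-\infty$ as $x_v\uparrow\frac12$, so the optimal $x_v$ is less than $\frac12$. Thus every inequality defining $D$ is strict at $\mathbf x$, and $\mathbf x$ is an interior stationary point. $\square$
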